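# Simulation Based Bias Correction in Proportional Dimension: Analytic Regression Models with Any Low-Leverage Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative bootstrap uses simulation to turn an inconsistent estimator into a consistent one. We ask how much bias such a method can remove when the number of parameters $p$ is comparable to the sample size $n$. We consider independent responses, each with one bounded linear predictor, and a possibly simulated estimating function that is bounded, analytic and strictly decreasing on average. The design is any fixed matrix whose largest leverage $h$ lies below a constant determined by these conditions, so $p$ may be a small fixed fraction of $n$. We give each observation and its simulated copies a common random complex weight. For any number $H\ge1$ of simulations, the resulting iteration has bias $O(e^{-c/h})$ after $O(1/h)$ steps. It estimates every normalized contrast and bounded analytic average effect with root mean squared error $O(n^{-1/2}+e^{-c/h})$. In logistic regression there are designs on which no estimator improves either bound, except through the constants. If $h\log n\to0$ and the variances are nondegenerate, the estimator is asymptotically normal and yields Student confidence intervals.

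**Keywords:** *Iterative bootstrap; Indirect inference; Fixed design; Incidental parameters; Minimax bias; Latent variable models.*

## 1 Introduction

When a likelihood or a robust estimating equation involves intractable integrals, one can fit something simpler and remove the resulting bias by simulation. This is the principle of indirect inference (Gouriéroux et al., 1993) and of the iterative bootstrap (Kuk, 1995). Guerrier et al. (2019) identify the two methods and obtain a bias of order $n^{-3}$, whatever the number $H$ of simulated samples. Their result holds for fixed $p$. It also requires that the asymptotic bias of the initial estimator does not depend on the parameter, and that the next term is linear. Without such structure the bias is in general of order $n^{-1}$ (Gouriéroux et al., 2000).

The models that motivate these methods have many parameters, and there the guarantees are much weaker. For inconsistent initial estimators, Zhang et al. (2022) obtain a bias of order $p^2/n$, and normality when $p^4/n\to0$. Other approaches reach larger dimensions by using the randomness of the design. The jackknife is valid for $p$ up to about $n^{2/3}$ with identically distributed data (Lin et al., 2024). Higher order corrections go further (Koltchinskii, 2022), up to $p\log^2n=o(n)$ for linear projection parameters (Chang and Kuchibhotla, 2026). Sur and Candès (2019) treat proportional dimension for logistic regression with Gaussian covariates.

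Deterministic designs are harder, because they contain the incidental parameter problem (see e.g. Hahn and Newey, 2004). Bonhomme et al. (2024) remove this bias to any fixed order in likelihood models, including network models. In one-way panels, where the data split into independent units, identified sets can shrink exponentially with the panel length (Chernozhukov et al., 2013), and infinite order corrections exist (Beyhum et al., 2026).

In this paper we determine the attainable order of the bias, for the class of regression models in Section 2, without any such structure in the design. The only feature of the design that we use is its largest leverage $h\ge p/n$, which must be below a constant but need not tend to zero. A weighted iterative bootstrap has bias $O(e^{-c/h})$ and error $O(n^{-1/2}+e^{-c/h})$. In the worst case over designs, both bounds are optimal up to the constants, including the one in the exponent. Among designs with $h\asymp p/n$, uniform root-$n$ estimation is therefore possible up to $p\asymp n/\log n$ and no further.

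The construction uses complex weights with mean one and vanishing higher moments. It is related to the complex noise that Novick and Stefanski (2002) use to cancel Gaussian measurement error, and to the weighted bootstrap for estimating equations (Chatterjee and Bose, 2005). Averaging over the weights removes repeated observations from an expansion, as U-statistics do in Robins et al. (2008).

The main difficulty arises when $h$ is fixed. Individual linear predictors are then not consistently estimable in general. A positive fraction of the fitted values may leave the region of analyticity, and the weighted Jacobian may be nearly singular. We show that these failures involve only an exponentially small fraction of the observations and do not spread.

Section 2 defines the estimator and Section 3 states its properties. Sections 4 to 6 give examples. All proofs are in the appendices.

## 2 Mathematical Setup

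Let $Y_1,\dots,Y_n$ be independent, with the law of $Y_i$ depending on $\eta_{0i}=x_i^T\theta_0$. The matrix $X$ with rows $x_i^T$ is deterministic and has rank $p$. After a linear change of parameter, $X^TX=nI$. We write

$$P=XX^T/n,\qquad h=\max_iP_{ii}.$$

A simple and usually inconsistent initial estimator is the least squares fit $\hat\pi=n^{-1}\sum_ix_i\psi(Y_i)$, where $\psi$ is bounded. Let $\hat m_i(\eta)$ be an unbiased estimate of $\mathbb E_\eta\psi(Y_i)$ based on $H$ simulations, and set $g_i(\eta)=\psi(Y_i)-\hat m_i(\eta)$. The iterative bootstrap, Strategy 4 of Guerrier et al. (2019), then takes the form

$$\theta^{(k)}=\theta^{(k-1)}+\frac1n\sum_{i=1}^nx_i\,g_i(x_i^T\theta^{(k-1)}).$$

Its fixed points are the indirect inference estimators of their Strategy 1. We allow any random functions $g_i$, including likelihood scores, that satisfy the following assumptions for known constants $B,L\ge1$.

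**ASSUMPTION 1:** *$|\eta_{0i}|\le B$ for all $i$.*

**ASSUMPTION 2:** *The functions $g_1,\dots,g_n$ are independent. They are holomorphic and bounded in modulus by $L$ on $\mathcal U=\{\eta\in\mathbb C:\operatorname{dist}(\eta,[-B,B])<1/L\}$, and real on the real axis.*

**ASSUMPTION 3:** *The means $\bar g_i=\mathbb Eg_i$ satisfy $\bar g_i(\eta_{0i})=0$ and $\bar g_i'\le-1/L$ on $[-B,B]$.*

Assumption 3 expresses identification and places no restriction on the realized slope of $g_i$. For discrete responses, Assumption 2 requires smooth simulation, by conditioning or by importance sampling. Section 5 illustrates both.

Let $\phi$ have density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$, and put $\zeta=2e^{\mathrm i\phi}$. Then

$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^l=0\quad(l\ge2),\qquad\mathbb E(\operatorname{Re}\zeta)^2=2.\tag{1}$$

Set $r=1/(24L^4)$, $\Lambda=5L^5$ and $\gamma=1/(400L^{11})$. Let $\Pi$ be the projection of $\mathbb C$ onto the rectangle $\mathcal D=\{|\operatorname{Re}\eta|\le B+r,\ |\operatorname{Im}\eta|\le r\}$.

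**STRATEGY W:** Draw independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$, independently of the $g_i$, and define

$$\Psi_i(\eta)=\zeta_i\,g_i(\Pi\eta)-\Lambda(\eta-\Pi\eta).$$

Starting from $\theta^{(0)}=0$, iterate in $\mathbb C^p$

$$\theta^{(k)}=\theta^{(k-1)}+\frac\gamma n\sum_{i=1}^nx_i\Psi_i(x_i^T\theta^{(k-1)}).\tag{2}$$

Repeat this for $M\ge1$ independent sets of weights, keeping the same $g_i$, and report $\hat\theta=M^{-1}\sum_{b=1}^M\operatorname{Re}\theta_b^{(k)}$.

**REMARK A:** *For a polynomial $F$, (1) gives $\mathbb E_\zeta F(\zeta y)=F(0)+F'(0)y$, which is affine in $y$. Inside the expectation of a polynomial, each $\zeta_ig_i$ can therefore be replaced by $\zeta_i\bar g_i$. After these replacements, $\theta_0$ solves the weighted equation exactly. This is why the weights remove bias of every order.*

## 3 Statistical Properties of the Weighted Iterative Bootstrap

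Expectations are over the data, the simulations and the weights. Unless stated otherwise, $h_0$, $c$ and $C$ are positive constants that depend only on $B$ and $L$. We write

$$\delta=e^{-c/h}+e^{-ck}.$$

Theorem 1 is our main result. It is proved in Appendix C, together with Theorems 2 and 3.

**THEOREM 1:** *Under Assumptions 1 to 3, if $h\le h_0$, then for all $M,k\ge1$ and every unit vector $a\in\mathbb R^p$,*

$$\|\mathbb E\hat\theta-\theta_0\|\le C\delta,\qquad\mathbb E\{a^T(\hat\theta-\theta_0)\}^2\le C(n^{-1}+\delta^2).$$

The first bound concerns the whole bias vector. Neither bound depends on $H$, and $n$ may be arbitrarily large relative to $1/h$. The iteration needs no preliminary estimator. It reaches the stated mean squared error in $O\{\min(1/h,\log n)\}$ steps, each of which costs $O(np)$ operations and one evaluation of each $g_i$.

Unbiasedness is usually lost under nonlinear transformations. Here it is retained, provided the transformation is applied before the real part is taken.

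**THEOREM 2:** *Let $f_1,\dots,f_n$ be deterministic functions as in Assumption 2, and let $\omega\in\mathbb R^n$ satisfy $\|\omega\|^2\le n$. Define*

$$\tau=\frac1n\sum_i\omega_if_i(\eta_{0i}),\qquad\hat\tau=\frac1{Mn}\sum_{b,i}\omega_i\operatorname{Re}f_i\{\Pi(x_i^T\theta_b^{(k)})\}.$$

*Under the conditions of Theorem 1, $|\mathbb E\hat\tau-\tau|\le C\delta$ and $\mathbb E(\hat\tau-\tau)^2\le C(n^{-1}+\delta^2)$.*

**REMARK B:** *If every evaluation of $g_i$ in (2) has an arbitrary error of modulus at most $\kappa$, Theorems 1 and 2 hold with $\delta+\kappa$ in place of $\delta$.*

To describe the variance, put $A_i=-\bar g_i'(\eta_{0i})$ and

$$J=\frac1n\sum_iA_ix_ix_i^T,\qquad\Sigma=\frac1n\sum_i\operatorname{var}\{g_i(\eta_{0i})\}x_ix_i^T,\qquad\sigma_a^2=a^TJ^{-1}\Sigma J^{-1}a.$$

**THEOREM 3:** *Let Assumptions 1 to 3 hold with $B$, $L$ and $M$ fixed, and let $\operatorname{var}\{g_i(\eta_{0i})\}\ge1/L$ for all $i$. Suppose that $n\to\infty$, $h\log n\to0$ and $k/\log n\to\infty$. Then, for any sequence of unit vectors $a$,*

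$$\sqrt n\,a^T(\hat\theta-\theta_0)/\sigma_a\ \xrightarrow{d}\ \mathcal N(0,1+1/M).$$

*If $M\ge2$ and $s^2$ is the sample variance of the numbers $a^T\operatorname{Re}\theta_b^{(k)}$, then*

$$\frac{a^T(\hat\theta-\theta_0)}{s\sqrt{1+1/M}}\ \xrightarrow{d}\ t_{M-1}.$$

When $g_i$ is the score, $\sigma_a^2/n$ is the Cramér–Rao bound, so the weights cost only the factor $1+1/M$. The Student intervals are analogous to those of Lam (2022).

For the converse, consider logistic regression with $p$ groups of $T$ observations, so that $n=pT$ and $h=1/T=p/n$. Group $j$ has log odds $\eta_j\in[-\log3,\log3]$. The average $\tau=p^{-1}\sum_j\eta_j$ equals $a^T\theta_0$ for a unit vector $a$. The following is proved in Appendix D.

**THEOREM 4:** *In this model every estimator $\tilde\tau$, randomized or not, satisfies*

$$\sup_{\theta_0}|\mathbb E\tilde\tau-\tau|\ge\tfrac12e^{-6/h},\qquad\sup_{\theta_0}\mathbb E(\tilde\tau-\tau)^2\ge c\,(n^{-1}+e^{-12/h}),$$

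*where $c$ is absolute and the first bound assumes that the mean exists. If $n\to\infty$ and $h\ge30/\log n$, then*

$$\liminf\ \sup_{\theta_0}\Pr\big(|\tilde\tau-\tau|\ge n^{-1/5}/4\big)\ge1/2.$$

Thus $h\le c/\log n$ permits root-$n$ estimation for every design, while $h\ge30/\log n$ excludes it for some designs. Theorem 4 is a worst-case statement, and particular designs may allow more.

## 4 A Simple Example

In the model of Theorem 4, take $g_i(\eta)=Y_i-\ell(\eta)$ with $\ell(\eta)=1/(1+e^{-\eta})$. Even with $H=\infty$, Strategy 1 returns the logit of each group frequency, restricted to the parameter interval. If all groups have the same interior success probability $q$, a Taylor expansion shows that the resulting estimator of $\tau$ has bias

$$\frac{2q-1}{2q(1-q)}\,h+O(h^2).$$

This bias does not decrease with the number of groups. There is no conflict with Guerrier et al. (2019), because the asymptotic bias of this initial estimator depends on the parameter.

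Inside $\mathcal D$, the fixed points of Strategy W solve $\ell(\eta_j)=\sum\zeta_iY_i/\sum\zeta_i$, with sums over group $j$. By Theorems 1 and 4, this change reduces the worst-case bias from order $h$ to $e^{-\Theta(1/h)}$.

## 5 Application to Misclassified Responses and Robust Regression

Suppose that a binary response satisfies

$$\Pr(Y_i=1\mid U_i)=\mu(\eta_{0i}+U_i),\qquad\mu=e_0+(1-e_0-e_1)\ell.$$

The misclassification rates are known, with $e_0+e_1<1$. The latent variables $U_i$ are independent, with a fixed law that can be simulated. Take

$$g_i(\eta)=Y_i-\frac1H\sum_{s=1}^H\mu(\eta+U_{is}^*),$$

where the $U_{is}^*$ are independent simulated copies. We have $|\ell|\le1$ on the strip $|\operatorname{Im}\eta|\le1$, and $\mathbb E\ell'(\eta+U)$ is bounded away from zero on $[-B,B]$. Assumptions 2 and 3 therefore hold, already for $H=1$.

For robust Poisson regression with the log link, use the winsorized count $\psi(y)=\min(y,y_0)$ for a fixed integer $y_0\ge1$. With independent $Y_{is}^*\sim\text{Poisson}(1)$, put

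$$\hat m_i(\eta)=y_0-\frac1H\sum_{s=1}^H(y_0-Y_{is}^*)_+\exp(\eta Y_{is}^*-e^\eta+1).$$

This function is unbiased for $\mathbb E_\eta\psi(Y)$, entire, and bounded on $\mathcal U$. Its mean has derivative $\operatorname{cov}_\eta\{\psi(Y),Y\}>0$. Assumptions 2 and 3 again hold, and the consistency correction is never computed analytically.

## 6 Application to Latent Variable Models

Let subject $j$ answer item $l$ correctly with probability $\Phi(\alpha_j-\beta_l)$, where $\Phi$ is the normal distribution function and $|\alpha_j-\beta_l|\le B$. We treat the latent scores $\alpha_j$ as parameters, so no latent distribution is specified. The score function is holomorphic near $[-B,B]$, and $\log\Phi$ has negative second derivative. Hence Assumptions 2 and 3 hold.

With $N$ subjects and $d\le N$ items, all answered, $h=1/N+1/d-1/(Nd)$. Once $d$ exceeds a constant, Theorem 1 with $k\ge d$ gives mean squared error $O(N^{-1}+e^{-cd})$ for any difference $\beta_l-\beta_{l'}$.

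If only some cells are observed, they form a bipartite graph, and the leverage of a cell is the effective resistance of its edge (compare Jochmans and Weidner, 2019). Suppose that the graph is $d$-regular and that its second smallest Laplacian eigenvalue is at least $\lambda d$. Then $h\le2/(\lambda d)$. When $\lambda d$ exceeds a constant, Theorem 2 gives bias $O(e^{-c\lambda d})$ for analytic average effects. The degree may stay bounded as the network grows.

## 7 Conclusions

For the models of Section 2, a weighted iterative bootstrap removes as much bias as any method can in the worst case over designs, up to the constant in the exponent. One simulation per observation is enough. Table 1 summarizes the three regimes.

| Largest leverage | Strategy W, every design | Any estimator, design of Theorem 4 |
|---|---|---|
| $h\log n\to0$ | normal limit, variance factor $1+1/M$ | error $\gtrsim n^{-1/2}$ |
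| $h\le c/\log n$ | error $O(n^{-1/2})$ | error $\gtrsim n^{-1/2}$ |
| $30/\log n\le h\le h_0$ | error $O(e^{-c/h})$ | error $\gtrsim e^{-6/h}$ |

TABLE 1: *Root mean squared error of a normalized contrast, under the conditions of Theorems 1, 3 and 4.*

The results require independence, bounded predictors and a single linear index. They do not cover unknown factor loadings or unknown dispersion parameters. The constants in the proofs are conservative, and we have not studied numerical performance.

## Appendix A: An Unbiased Approximate Root

We work with one set of weights. Functions of vectors act coordinatewise, $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. The columns $p_i$ of $P$ satisfy $\|p_i\|^2\le h$ and $\sum_ip_ip_i^T=P$. Define

$$b_i(u)=\bar g_i(\eta_{0i}+u)+A_iu,\qquad\xi_i(u)=\zeta_ig_i(\eta_{0i}+u)-\bar g_i(\eta_{0i}+u),$$

and $\varphi_i(t,u)=b_i(u)+t\xi_i(u)$. The $\xi_i$ are independent and centered, and $b_i$ vanishes to second order at zero. The $l$th Taylor coefficients of both are at most $CL^l$ in modulus.

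Let $A=\operatorname{diag}(A_i)$ and $S=X(X^TAX)^{-1}X^T$. Then $S=PSP$, $\|S\|\le L$ and $PAS=P$. For $t=1$ and $u=X(\theta-\theta_0)$, the weighted estimating equation is

$$u=S\varphi(t,u).\tag{3}$$

Equation (3) has a unique formal solution $u(t)=\sum_{m\ge1}t^mu^{[m]}$, because the coefficient of $t^m$ on the right involves only earlier coefficients of $u$. Let $\varphi^{[m]}$ and $f^{[m]}$ be the coefficients of $\varphi\{t,u(t)\}$ and $f\{\eta_0+u(t)\}$.

**LEMMA 1:** *$\mathbb Eu^{[m]}=\mathbb Ef^{[m]}=0$ for every $m\ge1$.*

*Proof.* Both are polynomials in finitely many Taylor coefficients of the functions $\zeta_ig_i$. By (1), the expectation over $\zeta_i$ is affine in the coefficients of $g_i$. By independence, we may therefore replace $g_i$ by $\bar g_i$, successively for $i=1,\dots,n$, without changing the expectation. After the replacements, $\xi_i(0)=0$ for all $i$, and the formal solution is identically zero. ∎

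For a random $n\times n$ matrix $V$, put

$$\|V\|_{(q)}=\{n^{-1}\mathbb E\operatorname{tr}(V^*V)^{q/2}\}^{1/q},$$

and let $\|V\|_{(\infty)}$ be the essential supremum of $\|V\|$. In this notation a vector is identified with a diagonal matrix. These norms satisfy Hölder's inequality for matrix products.

We need two inequalities for matrices with $V=PV$. For $q,q_1\ge2$ and any random matrix $W$,

$$\|\operatorname{diag}(VV^*)^{1/2}\|_{(q)}\le h^{1/2-1/q}\|V\|_{(q)},\tag{4}$$

$$\|V\circ W\|_{(q)}\le\sqrt h\,\|V\|_{(q_1)}\|W\|_{(q_2)}\qquad\text{if }1/q=1/q_1+1/q_2.\tag{5}$$

For (4), Jensen's inequality gives $(p_i^TVV^*p_i)^{q/2}\le h^{q/2-1}p_i^T(VV^*)^{q/2}p_i$, and we sum over $i$.

For (5), let $v_j$ be the columns of $V$. Then $V\circ W=\sqrt h\,(E\circ W)\operatorname{diag}(\|v_j\|)$, where $E_{ij}=(p_i/\sqrt h)^T(v_j/\|v_j\|)$, with $0/0=0$. The entries of $E$ are products of vectors of norm at most one, so entrywise multiplication by $E$ does not increase Schatten norms (Ando et al., 1987). The numbers $\|v_j\|^2$ form the diagonal of $V^*V$, so $\|\operatorname{diag}(\|v_j\|)\|_{(q_1)}\le\|V\|_{(q_1)}$. Hölder's inequality gives (5).

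**LEMMA 2:** *There are constants $\varepsilon_0,c_0,C_0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $Q\ge4$ satisfy*

$$2h^{1/4}\le\varepsilon,\qquad\sqrt{Qh}\,h^{-1/Q}\le\varepsilon.\tag{6}$$

*Then $R=c_0\varepsilon^{-1/2}\ge6$, and for $1\le m\le Q/4$,*

$$\|u^{[m]}\|_{(Q/m)}\le C_0\sqrt\varepsilon\,R^{-m},\qquad\|\varphi^{[m]}\|_{(Q/m)}+\|f^{[m]}\|_{(Q/m)}\le C_0R^{1-m}.\tag{7}$$

*Moreover, if $\|\omega\|^2\le n$, then*

$$\{\mathbb E|n^{-1}\omega^Tu^{[m]}|^2\}^{1/2}\le C_0\,n^{-1/2+m/Q}R^{1-m},\tag{8}$$

*and the same bound holds for $f^{[m]}$.*

*Proof.* Let $K=\lfloor Q/4\rfloor$. For $y\in[0,R]$ and a formal series $V(t)$, define

$$N(V)=\sum_{m=0}^Ky^m\|V^{[m]}\|_{(Q/m)}.$$

Hölder's inequality gives $N(VW)\le N(V)N(W)$. If $V=PV$, then (5) gives $N(V\circ W)\le\sqrt h\,N(V)N(W)$.

Let $\check\xi_j$ be independent copies of the $\xi_j$. Let $D(t)$ be the matrix whose $j$th column is the change in $u(t)$ when $\xi_j$ alone is replaced by $\check\xi_j$. Then $D=PD$. Put $\alpha=N(u)$ and $\beta=N(D)$. We bound each in terms of the other.

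*Bound on $\alpha$.* Let $Z$ be a function of independent variables, and let $Z_j$ be its value after resampling the $j$th one. Boucheron et al. (2005, Theorem 2) imply that, for $q\ge2$,

$$\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_j|Z-Z_j|^2\Big)^{1/2}\Big\|_{L^q}.\tag{9}$$

Apply (9) to each coordinate of $u^{[m]}$, which is centered by Lemma 1. With (4), this gives

$$\|u^{[m]}\|_{(q)}\le C\sqrt q\,h^{1/2-1/q}\|D^{[m]}\|_{(q)}.$$

The factor $\sqrt q\,h^{1/2-1/q}$ is log-convex in $1/q$, so by (6) it is at most $\varepsilon$ on $[4,Q]$. Hence

$$\alpha\le C\varepsilon\beta,\qquad w:=\alpha+\sqrt h\,\beta\le C\varepsilon\beta.\tag{10}$$

*Bound on $\beta$.* Let $\Gamma_l(t)$ be the diagonal matrix of coefficients of $u^l$ in $\varphi(t,u)$. Subtracting (3) from its resampled versions gives

$$D=S\Big[\sum_{l\ge1}\Gamma_l\sum_{s=1}^l\binom ls\operatorname{diag}(u)^{l-s}D^{\circ s}+t\operatorname{diag}\big\{(\check\xi_j-\xi_j)(u_j+D_{jj})\big\}\Big].\tag{11}$$

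The term $l=1$ equals $tSVD$, where $V=\sum_i\xi_i'(0)p_ip_i^T$. The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that, for Hermitian $V_i$ and independent random signs,

$$\Big\|\sum_i\pm V_i\Big\|_{(Q)}\le C\sqrt Q\,\Big\|\Big(\sum_iV_i^2\Big)^{1/2}\Big\|_{(Q)}.$$

Apply it after symmetrization to the real and imaginary parts of $V$. Since $\sum_i(p_ip_i^T)^2\preceq hP$, we get $\|V\|_{(Q)}\le C\sqrt{Qh}\le C\varepsilon$. This term therefore contributes at most $CR\varepsilon\beta$ to $\beta$.

For $l\ge2$, we have $N(\Gamma_l)\le CRL^l$ and $N(D^{\circ s})\le h^{(s-1)/2}\beta^s$. The inner sum in (11) thus has norm at most $l\beta w^{l-1}$. If $Lw\le1/2$, the terms $l\ge2$ contribute at most $CRw\beta$ in total.

Finally, $N(D\circ I)\le\sqrt h\,\beta$, so the last term of (11) contributes at most $CR\sum_{l\ge0}(Lw)^l\le CR$. Together with (10), this gives constants $C_1\ge1\ge c_1$ such that

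$$\beta\le C_1R(1+\varepsilon\beta+\varepsilon\beta^2)\qquad\text{whenever }\varepsilon\beta\le c_1.$$

*Conclusion.* Choose $c_0$ with $16C_1^2c_0^2\le c_1$, and then $\varepsilon_0$ so that $R\ge6$. The value $\beta=4C_1R$ is impossible, since the last display would then give $\beta\le3C_1R$. Now $\beta$ is continuous in $y$ and vanishes at $y=0$. Hence $\beta<4C_1R$ at $y=R$.

It follows that $\alpha\le C\sqrt\varepsilon$, $N\{\varphi(t,u)\}\le CR$ and $N\{f(\eta_0+u)\}\le C$. This proves (7).

By Lemma 1 and (9) with $q=2$,

$$\mathbb E|n^{-1}\omega^Tu^{[m]}|^2\le Cn^{-1}\mathbb E\|D^{[m]}\|^2\le Cn^{-1+2m/Q}\|D^{[m]}\|_{(Q/m)}^2,$$

which proves (8). The matrix of resampling differences of $f(\eta_0+u)$ has the same binomial expansion as in (11). Its norm is at most $\sum_{l\ge1}CL^l\,l\beta w^{l-1}\le CR$, so the same argument applies to $f^{[m]}$. ∎

Now fix $\varepsilon\le\varepsilon_0$ with $\alpha_*:=C_0\sqrt\varepsilon\le r/4$. Put $Q=\varepsilon^2/(4h)$ and $K=\lfloor Q/4\rfloor$. Then (6) holds for small $h$. Define

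$$u^\circ=\sum_{m=1}^Ku^{[m]},\qquad\varphi^\circ=\sum_{m=1}^K\varphi^{[m]},\qquad f^\circ=f(\eta_0)+\sum_{m=1}^Kf^{[m]}.$$

By Lemma 1, $\mathbb Eu^\circ=0$ and $\mathbb Ef^\circ=f(\eta_0)$.

**LEMMA 3:** *For small $h$ there is a random index set $\mathcal A$, outside which $|u_i^\circ|\le2\alpha_*$, such that*

$$\mathbb E|\mathcal A|+\mathbb E\|P\Psi(\eta_0+u^\circ)\|^2+\mathbb E\|f\{\Pi(\eta_0+u^\circ)\}-f^\circ\|^2\le Cne^{-c/h}.\tag{12}$$

*If $\|\omega\|^2\le n$, then*

$$\mathbb E|n^{-1}\omega^Tu^\circ|^2+\mathbb E|n^{-1}\omega^T\{f^\circ-f(\eta_0)\}|^2\le C(n^{-1}+e^{-c/h}).\tag{13}$$

*Here the constants may depend on $\varepsilon$.*

*Proof.* Put $i\in\mathcal A$ if $|u_i^{[m]}|>\alpha_*3^{-m}$ for some $m\le K$. By (7) and Markov's inequality with exponent $Q/m$, we have $\mathbb E|\mathcal A|\le nK2^{-Q}$.

For $i\notin\mathcal A$, the polynomial $u_i^\circ(t)=\sum_{m\le K}t^mu_i^{[m]}$ is bounded by $2\alpha_*\le r/2$ on $|t|\le2$. The function $\varphi_i\{t,u_i^\circ(t)\}$ is then holomorphic and bounded by $C$ on this disc. Its Taylor coefficients up to order $K$ are the $\varphi_i^{[m]}$. Cauchy's estimate gives $|\varphi_i(1,u_i^\circ)-\varphi_i^\circ|\le C2^{-K}$. For such $i$ we also have $\Psi_i(\eta_{0i}+u_i^\circ)=\varphi_i(1,u_i^\circ)-A_iu_i^\circ$.

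Since $u^\circ=S\varphi^\circ$ and $PAS=P$,

$$P\Psi(\eta_0+u^\circ)=P\{\Psi(\eta_0+u^\circ)+Au^\circ-\varphi^\circ\}.$$

The vector in braces has entries at most $C2^{-K}$ outside $\mathcal A$, and at most $C(1+|u_i^\circ|+|\varphi_i^\circ|)$ on $\mathcal A$. Because $Q/m\ge4$, (7) gives $\|u^\circ\|_{(4)}+\|\varphi^\circ\|_{(4)}\le C$. By the Cauchy–Schwarz inequality, the mean squared norm of this vector is at most $Cn\{4^{-K}+(K2^{-Q})^{1/2}\}$. The argument for $f$ is the same, and (12) follows.

For (13), we sum (8) over $m$. If $n^{1/Q}\le R/2$, then $(n^{1/Q}/R)^m\le2^{-m}$. Otherwise,

$$(n^{1/Q}/R)^m\le2^{-m}(2n^{1/Q}/R)^K\le2^{-m}n^{1/4}3^{-K}.$$

In both cases the sum is at most $C(n^{-1/2}+3^{-K})$. ∎

## Appendix B: Stability of the Weighted Equation

When $h$ is fixed, a random sum $\sum_iy_ip_ip_i^T$ need not have small norm. The next lemma shows that few terms are responsible for this. Le et al. (2017) prove statements of this type for random graphs. Our proof adapts the barrier method of Batson et al. (2012), with the power potential of Allen-Zhu et al. (2015) and Lee and Sun (2018).

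**LEMMA 4:** *Let $y_1,\dots,y_n$ be independent, centered and in $[-1,1]$. Let $\nu\in(0,1]$, and suppose that $q=\lfloor\nu^2/(160h)\rfloor\ge1$. There is a random set $\mathcal B$ with $\mathbb E|\mathcal B|\le80n2^{-q}/\nu$ such that*

$$\sum_iy_ip_ip_i^T\preceq2\nu I+2\sum_{i\in\mathcal B}p_ip_i^T.$$

*Proof.* Put $a_0=\nu/(40q)$, $G_0=\nu I$ and $G_i=G_{i-1}+t_ip_ip_i^T$. If $p_i^TG_{i-1}^{-1}p_i>a_0$, place $i$ in $\mathcal B$ and set $t_i=1$. Otherwise set $t_i=\nu-y_i\in[-1,2]$. Every $G_i$ is positive definite, and $G_n\succ0$ gives the matrix inequality.

To bound $|\mathcal B|$, we follow the potential $\operatorname{tr}G_i^{-q}$. Write $G(t)=G_{i-1}+tp_ip_i^T$ and $\mu_j(t)=p_i^TG(t)^{-j}p_i$. Then

$$\frac d{dt}\operatorname{tr}G(t)^{-q}=-q\mu_{q+1}(t),\qquad\mu_1(t)=\frac{\mu_1(0)}{1+t\mu_1(0)}.$$

Since $\mu_j$ is log-convex in $j$,

$$|\mu_{q+1}'|=\sum_{j=1}^{q+1}\mu_j\mu_{q+2-j}\le(q+1)\mu_1\mu_{q+1}.$$

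If $i\notin\mathcal B$, then $\mu_1(t)\le2a_0$ on $[-1,2]$, and so $|\mu_{q+1}(t)-\mu_{q+1}(0)|\le\nu\mu_{q+1}(0)/4$ there. The increment of the potential is at most $-q\mu_{q+1}(0)(t_i-\nu/2)$. Its conditional mean given the past is nonpositive.

If $i\in\mathcal B$, then $\mu_1(t)\ge a_0/2$ on $[0,1]$. Jensen's inequality gives $\mu_{q+1}\ge\mu_1^{q+1}h^{-q}$. The potential therefore falls by at least

$$\frac\nu{80}\Big(\frac\nu{80qh}\Big)^q\ge\frac\nu{80}\Big(\frac2\nu\Big)^q.$$

The potential is positive and starts at $n\nu^{-q}$, which gives the bound on $\mathbb E|\mathcal B|$. ∎

For $v\in\mathbb C$, let $\tilde\xi_i(v)=(\zeta_ig_i-\bar g_i)\{\Pi(\eta_{0i}+v)\}$. These functions are independent and centered. They are bounded by $C$, are $C$-Lipschitz, and agree with $\xi_i$ on $|v|\le r$.

**LEMMA 5:** *Fix $\nu\in(0,1)$. For small $h$ there is a random variable $Z$ with $\mathbb EZ^2\le C_\nu ne^{-c_\nu/h}$ such that, simultaneously for all $v\in P\mathbb C^n$,*

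$$\|P\{\tilde\xi(v)-\tilde\xi(0)\}\|\le C\nu\|v\|+Z.$$

*The constant $C$ does not depend on $\nu$.*

*Proof.* We split $v$ by the perceptron argument (Novikoff, 1962). If some $v_i$ has real or imaginary part larger than $\nu$ in absolute value, subtract from $v$ the appropriate one of $\pm(\nu/h)p_i$ and $\pm\mathrm i(\nu/h)p_i$. This lowers the squared norm by at least $\nu^2/h$. Repeating the step gives $v=v'+v''$, where $v'$ is a sum of at most $h\|v\|^2/\nu^2$ such vectors and

$$\max_i|v_i''|\le2\nu,\qquad\|v''\|\le\|v\|,\qquad\|v'\|\le2\|v\|.$$

Write

$$\tilde\xi_i(v_i)-\tilde\xi_i(0)=\{\tilde\xi_i(v_i')-\tilde\xi_i(0)\}+\xi_i'(0)v_i''+e_i.\tag{14}$$

*The remainder.* We have $|e_i|\le C|v_i''|(|v_i'|+|v_i''|)$. This follows from Taylor's theorem if $|v_i'|+|v_i''|\le r$, and from the Lipschitz bound otherwise. Thus $\|e\|\le C\nu\|v\|$.

*The linear term.* Let $V$ be the real or imaginary part of $\sum_i\xi_i'(0)p_ip_i^T$. Apply Lemma 4 with $\nu^2$ in place of $\nu$, after rescaling, to both signs. This gives

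$$-W\preceq V\preceq W,\qquad W=C\Big(\nu^2I+\sum_{i\in\mathcal B}p_ip_i^T\Big),$$

with $\mathbb E|\mathcal B|\le C_\nu ne^{-c_\nu/h}$. Since $\|W\|\le C$ and $p_i^Tv''=v_i''$,

$$\|Vv''\|\le C\|W^{1/2}v''\|\le C\nu\|v\|+C|\mathcal B|^{1/2}.$$

*The first term.* Choose $s\in2^{\mathbb Z}$ with $s/2<\|v\|^2\le s$. Then $v'$ lies in the deterministic set $\mathcal N_s$ of sums of at most $hs/\nu^2$ of the above $4n$ vectors that have norm at most $2\sqrt s$. For fixed $v'\in\mathcal N_s$, put $F(v')=\|P\{\tilde\xi(v')-\tilde\xi(0)\}\|$.

We always have $F(v')\le C\sqrt s$, and independence gives $\mathbb EF(v')^2\le Chs$. Moreover, $F(v')$ is a convex 1-Lipschitz function of independent bounded coordinates. Talagrand's (1995) inequality gives $\Pr(F\ge\mathbb EF+x)\le Ce^{-c_2x^2}$. For small $h$, therefore,

$$\Pr\{F(v')>2\nu\sqrt s\}\le Ce^{-c_2\nu^2s}.$$

Let $\mathcal E_s$ be the event that $F(v')>2\nu\sqrt s$ for some $v'\in\mathcal N_s$. It is empty if $s<\nu^2/h$, since then $\mathcal N_s=\{0\}$. Put $c_3=c_2\nu^4/4$ and $s_0=ne^{-c_3/h}$. For $s\ge\max(s_0,\nu^2/h)$ and small $h$, counting multisets gives

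$$\log|\mathcal N_s|\le\frac{hs}{\nu^2}\Big\{1+\log\Big(1+\frac{4n\nu^2}{hs}\Big)\Big\}\le\frac{2c_3s}{\nu^2}=\frac{c_2\nu^2s}2.$$

Hence $\Pr(\mathcal E_s)\le Ce^{-c_2\nu^2s/2}$ for these $s$. The variable $Z_1^2=\sum_ss\,\mathbf 1(\mathcal E_s)$ thus satisfies

$$\mathbb EZ_1^2\le2s_0+C\sum_{s\ge\nu^2/h}se^{-c_2\nu^2s/2}\le C_\nu ne^{-c_\nu/h}.$$

In all cases $F(v')\le C\nu\|v\|+CZ_1$. Adding the three bounds in (14) proves the lemma. ∎

## Appendix C: Proofs of Theorems 1 to 3

*Contraction of the mean map.* On $\mathcal D$, Cauchy's estimates give $|\bar g_i'|\le2L^2$ and $|\bar g_i''|\le8L^3$. By the choice of $r$, it follows that $\operatorname{Re}\bar g_i'\le-1/(2L)$ on $\mathcal D$.

Let $\bar\Psi_i=\mathbb E\Psi_i$. For $\eta,\eta'\in\mathbb C$, put $d_1=\Pi\eta-\Pi\eta'$ and $d_2=\eta-\eta'-d_1$. Since $\Pi$ is a projection onto a convex set, $\operatorname{Re}(d_1\bar d_2)\ge0$. Also

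$$\bar\Psi_i(\eta)-\bar\Psi_i(\eta')=-(\lambda d_1+\Lambda d_2),$$

where $\operatorname{Re}\lambda\ge1/(2L)$ and $|\lambda|\le2L^2$. Therefore

$$\operatorname{Re}\{(\lambda d_1+\Lambda d_2)\overline{(d_1+d_2)}\}\ge\frac{|d_1|^2}{2L}-2L^2|d_1||d_2|+5L^5|d_2|^2\ge\frac{|\eta-\eta'|^2}{8L},$$

and $\bar\Psi_i$ is $7L^5$-Lipschitz. Expanding the square and using the choice of $\gamma$, we find for all $\eta\in\mathbb C^n$ and $v\in P\mathbb C^n$ that

$$\|v+\gamma P\{\bar\Psi(\eta+v)-\bar\Psi(\eta)\}\|\le\Big(1-\frac\gamma{16L}\Big)\|v\|.\tag{15}$$

*Comparison with the approximate root.* Let $v^{(k)}=X(\theta^{(k)}-\theta_0)-u^\circ$, which lies in $P\mathbb C^n$. Put $\eta^\circ=\eta_0+u^\circ$. With $v=v^{(k)}$, equation (2) becomes

$$v^{(k+1)}=v+\gamma P\{\bar\Psi(\eta^\circ+v)-\bar\Psi(\eta^\circ)\}+\gamma P\{\tilde\xi(u^\circ+v)-\tilde\xi(u^\circ)\}+\gamma P\Psi(\eta^\circ).$$

For $i\notin\mathcal A$,

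$$|\tilde\xi_i(u_i^\circ+v_i)-\tilde\xi_i(u_i^\circ)-\tilde\xi_i(v_i)+\tilde\xi_i(0)|\le C\alpha_*|v_i|.$$

This follows from the bound on $\xi_i''$ if $|v_i|\le r/2$, and from the Lipschitz bound otherwise. For $i\in\mathcal A$, the left side is at most $C$. By (15) and Lemma 5,

$$\|v^{(k+1)}\|\le\Big\{1-\frac\gamma{16L}+C\gamma(\nu+\alpha_*)\Big\}\|v^{(k)}\|+\gamma Z_*,$$

where $Z_*=Z+C|\mathcal A|^{1/2}+\|P\Psi(\eta^\circ)\|$.

The constant $C$ depends on neither $\nu$ nor $\varepsilon$. Fix both so that $C(\nu+\alpha_*)\le1/(32L)$. Then choose $h_0$ so that Lemmas 3 and 5 apply. We have $\mathbb EZ_*^2\le Cne^{-c/h}$. By Assumption 1 and (7), $\mathbb E\|v^{(0)}\|^2\le Cn$. Iterating gives

$$n^{-1}\mathbb E\|v^{(k)}\|^2\le C\delta^2.\tag{16}$$

The errors in Remark B add at most $2\kappa\sqrt n$ to $Z_*$, which proves that remark.

*Proof of Theorem 1.* We have $\theta^{(k)}-\theta_0=n^{-1}X^T(u^\circ+v^{(k)})$ and $\mathbb Eu^\circ=0$. The bias bound follows from (16). The second bound follows from (16) and (13) with $\omega=Xa$. Taking real parts and averaging over $b$ preserves both bounds. ∎

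*Proof of Theorem 2.* The functions $f_i\circ\Pi$ are $C$-Lipschitz. By (12) and (16),

$$n^{-1}\mathbb E\|f\{\Pi(X\theta^{(k)})\}-f^\circ\|^2\le C\delta^2.$$

The claims follow from the Cauchy–Schwarz inequality, the identity $\mathbb Ef^\circ=f(\eta_0)$, and (13). ∎

*Proof of Theorem 3.* Here $n\delta^2\to0$, so $v^{(k)}$ is negligible by (16). Let $t_m$ be the $L^2$ norm of $n^{-1/2}(Xa)^Tu^{[m]}$. Eventually $n^{1/Q}\le2$, and then (8) gives $t_m\le C2^{-m}$ for all $m\le K$.

For fixed $m\ge2$, apply Lemma 2 again with

$$Q'=\max(4m,\log n),\qquad\varepsilon'=\max(2h^{1/4},\,e\sqrt{Q'h}).$$

Condition (6) holds because $h\ge1/n$. Since $\varepsilon'\to0$, (8) gives $t_m\to0$. By dominated convergence, $\sum_{m=2}^Kt_m\to0$. As $u^{[1]}=S\xi(0)$, we obtain

$$\sqrt n\,a^T(\operatorname{Re}\theta_b^{(k)}-\theta_0)=\frac1{\sqrt n}\sum_i(\operatorname{Re}\zeta_{ib})\,a^TJ^{-1}x_i\,g_i(\eta_{0i})+o_p(1).$$

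The summands are independent over $i$, centered, and bounded by $C\sqrt h$. Also $\sigma_a\ge c$. By (1) and Lindeberg's theorem, the $M$ variables divided by $\sigma_a$ converge jointly to $(Z_0+Z_b)_{b\le M}$, where $Z_0,\dots,Z_M$ are independent standard normal variables. Their average has variance $1+1/M$ and is independent of their sample variance. Both claims follow. ∎

## Appendix D: Proof of Theorem 4

We use two priors with matching moments, as in Lepski et al. (1999). Let $m\in\{T+1,T+2\}$ be odd, and put $q_l=1/4+l/(2m)$ for $0\le l\le m$. Define two priors on a success probability by assigning mass $2^{1-m}\binom ml$ to $q_l$, for even $l$ in the first and odd $l$ in the second.

The difference of the two priors is a multiple of the $m$th finite difference, so they agree on polynomials of degree at most $T$. Draw the $p$ group probabilities independently from one prior or from the other. The data then have the same marginal law in both cases.

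Since $m$ is odd,

$$\operatorname{logit}^{(m)}(q)=(m-1)!\{q^{-m}+(1-q)^{-m}\}\ge(m-1)!\,2^{m+1}.$$

By the mean value theorem for finite differences, the two prior means of $\tau$ differ by

$$\Delta\ge4(m-1)!\,(2m)^{-m}\ge\frac4m(2e)^{-m}\ge e^{-2m}\ge e^{-6T}.$$

Any estimator has the same marginal mean under both priors. Its largest absolute bias is thus at least $\Delta/2$, and its largest mean squared error is at least $\Delta^2/4$.

Next compare the parameter with all $\eta_j=0$ to the one with all $\eta_j=n^{-1/2}$. Their Kullback–Leibler divergence is at most $1/8$, so Le Cam's two-point bound gives mean squared error at least $c/n$. This proves the first two claims.

If $T\le(\log n)/30$, then $\Delta\ge n^{-1/5}$ and $p\Delta^2\to\infty$. Under each prior, $\tau$ is then within $\Delta/4$ of its prior mean with probability tending to one. The events that $\tilde\tau$ is strictly within $\Delta/2$ of the first mean and of the second mean are disjoint. Since $\tilde\tau$ has the same law under both priors, one of these events has probability at most $1/2$. This proves the last claim. ∎
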